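# Residual Dependence in Sequential Independence-Encouraging Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence-encouraging subsampling (IES) reduces a large dataset to a subsample that resembles an orthogonal array, so that an additive model can be fitted on nearly independent predictors. Its theory concerns the exact minimizer of a discrepancy, but in practice the subsample is built by a greedy algorithm. We ask what this algorithm converges to. For a subsample of size $n$ with $q$ levels per predictor, we first show that every two-way count stays within a constant of $n/q^2$, where the constant depends only on the number of predictors. We then show that, when $n/q^2$ is fixed, the algorithm can fail to remove arbitrarily weak dependence. In a three-predictor model with quadrant correlation $\theta$ and $n=q^2$, the quadrant correlation of the subsample tends to zero if $\theta\le0$, and to
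$$\tfrac13\exp\Big\{-\tfrac{\pi}{2}\sqrt{(1-\theta)/\theta}\Big\}$$
if $\theta>0$. The failure comes from the way ties are broken. Breaking them uniformly over cells, instead of over data points, restores the convergence rate proved for the exact minimizer, for any number of predictors.

## 1 Introduction

When a dataset is too large to be analyzed repeatedly, a common remedy is to fit the model on a well-chosen subsample. For linear regression, subsamples have been chosen by leverage scores (Ma et al., 2015), by $D$-optimality (Wang et al., 2019), and by their resemblance to an orthogonal array (OA) (Wang et al., 2021). Wang (2022) used OAs for categorical covariates, and Lin and Stufken (2025) review this use of OAs.

For nonparametric additive models, Zhang et al. (2023) introduced independence-encouraging subsampling (IES). They divide the range of each predictor into $q$ intervals and seek the subsample of size $n\approx\lambda q^2$ that is closest to an OA. For fixed $\lambda$, they prove that the bivariate empirical distributions of this subsample converge to the uniform distribution at the rate $1/q$, however dependent the predictors are. Because the minimization is impractical, their numerical work uses a sequential algorithm that adds the best available point at each step and breaks ties at random. Whether this algorithm also produces independent predictors does not seem to have been studied.

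Two lines of work come close to this question. The algorithm is an instance of herding (Welling, 2009), for which Chen et al. (2010) and Bach et al. (2012) give general error bounds. These bounds do not decide the question when $n/q^2$ is bounded. With three predictors, the algorithm also resembles random triangle removal. That process, started from a complete graph with triangles chosen uniformly, covers almost all edges (Spencer, 1995; Rödl and Thoma, 1996), and the number left over is now known precisely (Bohman et al., 2015; OpenAI, 2026; see also Keevash, 2026). This suggests that sequential IES should return an approximate OA. However, its choices are weighted by the density of the data, and we show that an arbitrarily small bias in these weights can leave a positive fraction of the edges uncovered.

We give three results. First, under any tie-breaking rule, every one-way and two-way count stays within a constant of its target, uniformly in $n$ and $q$. Second, for a family of densities with three predictors, we find the exact limit of the bivariate distributions for every value of $n/q^2$. Positive dependence is never fully removed. It follows that with three predictors the algorithm is consistent for all densities if and only if $n/q^2\to\infty$. Third, a change of the tie-breaking rule gives the rate $1/q$ for fixed $\lambda$ and any number of predictors.

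Section 2 recalls the algorithm. Section 3 presents the bound on the counts and the exact limit. Section 4 gives the modified algorithm, and Section 5 concludes. The Appendix solves the limiting differential equation, and the theorems are proved in the Supplementary Materials that follow it.

## 2 Introduction to Sequential IES

Let $\mathbf x_1,\dots,\mathbf x_N\in[0,1)^p$ be the predictor vectors of the full data, with $p\ge2$, and let $q\ge2$. The *cell* of $\mathbf x$ is $z=(\lfloor qx_1\rfloor,\dots,\lfloor qx_p\rfloor)$. Let $\delta(z,z')$ be the number of coordinates in which two cells agree. For a subsample with cells $z^{(1)},\dots,z^{(n)}$, the IES criterion is
$$L=\sum_{i<i'}\delta(z^{(i)},z^{(i')})^2 .$$

Among the first $t$ selected points, let $c_j(a)$ be the number with level $a$ in column $j$. Let $c_{jk}(a,b)$ be the number with levels $a$ and $b$ in columns $j$ and $k$. Their deviations from perfect balance are
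$$w_j(a)=c_j(a)-t/q,\qquad w_{jk}(a,b)=c_{jk}(a,b)-t/q^2 .$$
Expanding the square, as in Xu (2003), gives at $t=n$
$$L-L_0=\frac12\sum_j\|w_j\|_2^2+\sum_{j<k}\|w_{jk}\|_2^2,\qquad L_0=\frac{n}{2q^2}\{np(p+q-1)-p^2q^2\}.\tag{1}$$
Thus $L=L_0$ exactly when the cells form an OA of strength two.

Adding a point in cell $z$ increases $L$ by the *score*
$$l(z)=\sum_jc_j(z_j)+2\sum_{j<k}c_{jk}(z_j,z_k).$$
*Sequential IES* (Zhang et al., 2023, Algorithm 1) selects at each step a point uniformly at random among the unused data points of smallest score.

**Definition 1.** A sequence of cells is *greedy* if each term minimizes, over all $q^p$ cells, the score determined by the preceding terms.

Sequential IES produces a greedy sequence as long as every cell contains an unused point. We write $F_n$ for the empirical distribution function of any two columns of the subsample.

## 3 Asymptotic Properties of Sequential IES

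### 3.1 Balance of the selected subsample

**Theorem 1.** *For each $p\ge2$ there is a constant $M_p$ such that, for every $q\ge2$, every greedy sequence satisfies*
$$|w_j(a)|\le M_p,\qquad |w_{jk}(a,b)|\le M_p$$
*at all times, for all $j\ne k$ and all levels $a,b$.*

For comparison, the herding bounds (Bach et al., 2012, Section 4.2) give $\|w_{jk}\|_2=O(\min\{\sqrt n,1/d\})$. Here $d$ is the distance from the target moments to the relative boundary of the polytope of attainable moments, and $d=O(q^{-2})$. When $n\ge q^2$, these bounds allow a single count to be wrong by order $q$ or more.

To apply Theorem 1 to data, we fix $p$ and make the following assumptions.

**Assumption 1.** The predictor vectors are i.i.d., with a fixed density on $[0,1)^p$ that lies between two positive constants.

**Assumption 2.** As $N\to\infty$, we have $q\to\infty$, $\liminf n/q^2>0$, and $q^p(n/q^2+\log q)=o(N)$.

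Assumption 2 is implied by the conditions of Zhang et al. (2023), namely $n=\lambda q^2+O(q)$ and $n=O(N^\nu)$ with $\nu<2/p$. By Chernoff's inequality, with probability tending to one, every cell contains $1+o(1)$ times its expected number of points. That number exceeds $n/q^2+M_p$. By Theorem 1 and induction, no cell is then exhausted, and the selected cells form a greedy sequence. Summing the deviations over rectangles gives
$$\sup_{x_1,x_2}|F_n(x_1,x_2)-x_1x_2|\le\frac2q+\frac{M_pq^2}{n}\tag{2}$$
with probability tending to one. The last term does not vanish when $n/q^2$ is fixed. We show next that it cannot be removed.

### 3.2 Limiting distribution for three predictors

Let $s(x)=-1$ for $x<1/2$ and $s(x)=1$ otherwise. For $-1/3<\theta<1$, consider the density
$$f_\theta(\mathbf x)=1+\theta\{s(x_1)s(x_2)+s(x_1)s(x_3)+s(x_2)s(x_3)\}.$$
It satisfies Assumption 1 and has uniform one-dimensional marginals. Each pair of predictors has quadrant correlation $\mathrm E[s(X_j)s(X_k)]=\theta$. On the two octants where all three signs agree, the density is $\kappa=(1+3\theta)/(1-\theta)$ times its value on the other six.

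Call a pair of levels *concordant* if the two levels lie in the same half of their ranges, and *discordant* otherwise. After $\tau q^2$ steps, the average counts of the two kinds of pairs will be close to functions $U(\tau)$ and $V(\tau)$. To define them, put $u=\lfloor U\rfloor+1-U$ and $v=\lfloor V\rfloor+1-V$. The functions are continuous, start from $U(0)=V(0)=0$, and have right derivatives
$$U'=1+\rho,\quad V'=1-\rho,\qquad
\rho=\begin{cases}\dfrac{\kappa u^2-v^2}{\kappa u^2+3v^2},&\lfloor U\rfloor=\lfloor V\rfloor,\\[2mm]-1/3,&\lfloor U\rfloor=\lfloor V\rfloor+1.\end{cases}\tag{3}$$
The Appendix solves (3) and shows that no other case occurs.

For $\theta\le0$, put $\gamma_k=0$ for all $k$. For $\theta>0$, put $\gamma_0=0$ and
$$\gamma_{k+1}=\exp\left\{-\int_0^{1-\gamma_k/2}\frac{2\,dr}{\kappa r^2-2r+1}\right\}.\tag{4}$$

**Theorem 2.** *Let $p=3$, let the data have density $f_\theta$, and let Assumption 2 hold with $q$ even and $n/q^2\to\lambda\in(0,\infty)$. Then sequential IES satisfies*
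$$\sup_{x_1,x_2}\big|F_n(x_1,x_2)-x_1x_2-\beta\min(x_1,1-x_1)\min(x_2,1-x_2)\big|\to0$$
*in probability, where $\beta=\{U(\lambda)-V(\lambda)\}/(2\lambda)$. If $\lambda$ is an integer, then*
$$\beta=\frac{\gamma_\lambda}{3\lambda},\qquad\text{and}\qquad\frac{L-L_0}{q^2}\to\gamma_\lambda\ \text{ in probability.}$$
*If $\theta>0$, then $\beta>0$ for every $\lambda$, and*
$$\exp\Big\{-\frac\pi2\sqrt{\frac{1-\theta}{\theta}}\Big\}=\gamma_1<\gamma_2<\dots<1 .$$

The limit has density $1+\beta s(x_1)s(x_2)$, so $\beta$ is the quadrant correlation that survives subsampling. Table 1 lists some values. For integer $\lambda$, every derivative of $\beta$ vanishes at $\theta=0$, so no expansion in powers of $\theta$ would reveal the failure.

*Table 1: Limits in Theorem 2 for $n=q^2$.*

| Correlation in the data, $\theta$ | $\le0$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|
| Correlation in the subsample, $\beta$ | 0 | 0.003 | 0.030 | 0.069 | 0.119 | 0.197 |
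| Excess discrepancy, $\gamma_1$ | 0 | 0.009 | 0.091 | 0.208 | 0.358 | 0.592 |

The mechanism is as follows. At first, a great many cells tie for the smallest score, so the choice among them follows the data and favors concordant pairs. These pairs are used up while a fraction $\gamma_1$ of the discordant pairs is still unused. Among any three signs, two agree. Almost every further point must therefore repeat a concordant pair.

Theorem 2 is compatible with the results of Zhang et al. (2023), which concern the exact minimizer. For $n=\lambda q^2$ with integer $\lambda$, that minimizer has $L=L_0$ with probability tending to one. Since $\beta\ge\gamma_1/(3\lambda)$ for such $\lambda$, the order $q^2/n$ in (2) is sharp. Combining (2) with Theorem 2 along a subsequence gives the following.

**Corollary 1.** *Let $p=3$, and let Assumption 2 hold with $q$ even. The bivariate empirical distributions of sequential IES converge in probability to the uniform distribution for every density satisfying Assumption 1 if and only if $n/q^2\to\infty$.*

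## 4 Practical Implementation

Once every cell is well occupied, the density affects the selected cells only through the ties. We therefore change the selection step as follows.

**Algorithm 1 (cell-based sequential IES).** Repeat $n$ times:

1. Among the cells that contain an unused point, find those of smallest score.
2. Choose one of these *cells* uniformly at random, and select any unused point in it.
3. Update the scores.

After the data have been grouped by cell, a step costs $O(Np)$ operations, as in the original algorithm.

**Theorem 3.** *Under Assumptions 1 and 2, for any $p\ge2$, Algorithm 1 satisfies*
$$\sup_{x_1,x_2}|F_n(x_1,x_2)-x_1x_2|=O_P(1/q).$$
*If $p=3$, $q$ is even, and $n/q^2$ tends to a positive integer, then also $L-L_0=o_P(q^2)$.*

This is the rate that Zhang et al. (2023, Theorem 3) obtain for the exact minimizer. It requires neither the existence of an OA nor that $n/q^2$ be close to an integer. The proof combines Theorem 1 with invariance under relabeling of levels, the symmetry used for randomized OAs by Owen (1992).

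## 5 Discussion

Sequential IES keeps every count within a constant of its target. When $n/q^2$ is bounded, these small errors can share a sign over a whole quadrant and leave the predictors dependent. The dependence disappears if $n/q^2\to\infty$ or if ties are broken over cells.

Theorem 2 treats three predictors and one family of densities. It would be useful to find the limit for smooth densities and for larger $p$. Our results on data, like the theory of Zhang et al. (2023), require every cell to be occupied, and we have not studied finite-sample performance. We have also not tried to optimize $M_p$.

## Appendix: Solution of Equation (3)

A *phase* is a maximal interval $[\tau_0,\tau_1)$ on which $\lfloor U\rfloor$ and $\lfloor V\rfloor$ are constant. It is *free* if they are equal and *jammed* otherwise. Note that $U+V=2\tau$. In a free phase, $v$ decreases, and $r=u/v$ satisfies
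$$\frac{du}{dv}=\frac{1+\rho}{1-\rho}=\frac{\kappa r^2+1}{2},\qquad \frac{dr}{d\log v}=\frac{\kappa r^2-2r+1}{2}.$$

Suppose that $\theta\le0$, so that $\kappa\le1$. Then $r$ stays between its initial value $1$ and the larger root of the quadratic. Hence $u$ and $v$ reach zero together, at $\tau=1$. The solution repeats, and $U(k)=V(k)=k$ for all integers $k$.

Suppose that $\theta>0$, so that the quadratic is positive. Consider a free phase that starts with $\lfloor U\rfloor=\lfloor V\rfloor=k-1$, $v=1$, and $u=1-\gamma_{k-1}/2$. The ratio $r$ decreases, and by (4) it reaches zero when $v=\gamma_k$. At that time $U=k$ and $\tau=k-\gamma_k/2$. A jammed phase follows, with $U'=2/3$ and $V'=4/3$. It ends at $\tau=k+\gamma_k/4$, with $V=k$ and $U=k+\gamma_k/2$, which starts the next free phase. Therefore $U>V$ for all $\tau>0$, and
$$U(k)=k+\gamma_k/3,\qquad V(k)=k-\gamma_k/3 .\tag{A1}$$

The right side of (4) is less than one and is increasing in $\gamma_k$, so the sequence increases. Finally,
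$$-\log\gamma_1=\frac{2}{\sqrt{\kappa-1}}\left[\arctan\frac{\kappa r-1}{\sqrt{\kappa-1}}\right]_0^1=\frac{\pi}{\sqrt{\kappa-1}}=\frac\pi2\sqrt{\frac{1-\theta}\theta}.$$

## Supplementary Materials: Proofs

### S1 Proof of Theorem 1

We use the following lemma three times.

**Lemma S1.** *Let $A\ge1$ and $B>0$. Let $\Psi_t,y_t\ge0$ for $0\le t\le n$, with $y_0=0$. Suppose that $\Psi_t\le A(y_t+B)$ for $t\le n$, and that $\Psi_{t+1}\le\Psi_t+B-y_t$ for $t<n$. Then $\Psi_t\le3AB$ for all $t$. Moreover, for each $t$ and each integer $T\ge1$, some time $t'\in[t-T,t]$ has $y_{t'}\le B(1+3A/T)$.*

*Proof.* We have $\Psi_0\le AB$. If $y_t\ge B$, then $\Psi_{t+1}\le\Psi_t$. Otherwise $\Psi_{t+1}\le2AB+B$. This proves the first claim. For the second, take $t'=0$ if $t<T$. Otherwise, sum the inequality for the increments over the preceding $T$ steps. ∎

*Proof of Theorem 1.* Fix a greedy sequence of length $n$. Let $M$ be the maximum of $1$ and all $|w_j(a)|$ and $|w_{jk}(a,b)|$ up to time $n$. We will show that $M\le CM^{7/8}$. In this proof, $C$ denotes constants depending only on $p$, a prime denotes the value after the next step, and $z$ is the cell chosen at that step.

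The centered score
$$g(\zeta)=\sum_jw_j(\zeta_j)+2\sum_{j<k}w_{jk}(\zeta_j,\zeta_k)$$
has mean zero over all cells $\zeta$. Hence $\mu=-g(z)=-\min g$ is nonnegative. We use $\sum_aw_j(a)=0$ and $\sum_bw_{jk}(a,b)=w_j(a)$ throughout. Put $\alpha=1+2(p-1)/q$.

Averaging $g\ge-\mu$ over the cells with one or two given coordinates yields
$$\alpha w_j(a)\ge-\mu,\qquad w_{jk}(a,b)\ge-C\{\mu+w_j(a)_++w_k(b)_+\}.\tag{S1}$$
It follows that
$$\sum_a|w_j(a)|\le2q\mu,\qquad\sum_b|w_{jk}(a,b)|\le Cq\{\mu+w_j(a)_+\}.\tag{S2}$$
Comparing $g(z)$ with the average of $g$ over all values of the $j$th coordinate yields
$$w_j(z_j)+2\sum_{k\ne j}w_{jk}(z_j,z_k)\le\frac2q\sum_{k\ne j}w_k(z_k)\le CM/q.\tag{S3}$$

*Step 1: a preliminary bound.* Let $\Phi=\sum_j\|w_j\|_2^2+2\sum_{j<k}\|w_{jk}\|_2^2$. Expanding the squares gives $\Phi'\le\Phi+p^2-2\mu$, and (S2) gives $\Phi\le CMq^2\mu$. By Lemma S1, $\Phi\le CMq^2$ at all times. Hence $M^2\le CMq^2$, and the right side of (S3) is at most $C\sqrt M$.

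*Step 2: a lower bound for two-way counts.* Fix $j$ and $a$, and let
$$\Phi_{j,a}=w_j(a)^2+2\sum_{k\ne j}\sum_bw_{jk}(a,b)^2 .$$
With $I=\mathbb 1(z_j=a)$, expansion and (S3) give
$$\begin{aligned}\Phi_{j,a}'-\Phi_{j,a}&\le2I\Big\{w_j(a)+2\sum_{k\ne j}w_{jk}(a,z_k)\Big\}-\frac{2\alpha}{q}w_j(a)+(2p-1)(I+q^{-2})\\&\le DI-\frac{2\alpha}qw_j(a)+\frac Cq,\end{aligned}$$
where $D=C\sqrt M$. Define $\Gamma_{j,a}=\Phi_{j,a}-Dw_j(a)+D^2/4$, which is nonnegative. The increment of $w_j(a)$ is $I-1/q$, and $\alpha w_j(a)\ge w_j(a)_+-\mu$ by (S1). Together with (S2), this gives
$$q(\Gamma_{j,a}'-\Gamma_{j,a})\le C\sqrt M-2w_j(a)_++2\mu,\qquad\Gamma_{j,a}\le CMq\{1+\mu+w_j(a)_+\}.$$

Apply Lemma S1 to
$$\Psi=q\Gamma_{j,a}+q\Gamma_{k,b}+3\Phi,\qquad y=\mu+w_j(a)_++w_k(b)_+,$$
with $A=CMq^2$, $B=C\sqrt M$, and $T=\lceil M^{3/4}q^2\rceil$. Every time is preceded, within $T$ steps, by a time at which $y\le CM^{3/4}$. At that time $w_{jk}(a,b)\ge-CM^{3/4}$ by (S1). Since $w_{jk}(a,b)$ falls by at most $q^{-2}$ per step,
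$$w_{jk}(a,b)\ge-CM^{3/4}\quad\text{at all times.}\tag{S4}$$

*Step 3: one-way counts.* By (S3) and (S4), $w_j(z_j)\le CM^{3/4}$. A deviation increases only when its level is chosen, and then by less than one. Thus $w_j(a)\le CM^{3/4}$ at all times. Consequently $\Psi=\sum_j\|w_j\|_2^2$ is at most $CM^{7/4}q$. By (S4) and $g(z)=-\mu$,
$$\Psi'-\Psi\le p+2\sum_jw_j(z_j)\le CM^{3/4}-2\mu .$$
Apply Lemma S1 with $y=\mu$, $A=CMq$, $B=CM^{3/4}$, and $T=\lceil M^{7/8}q\rceil$. Every time is preceded, within $T$ steps, by a time at which $\mu\le CM^{7/8}$. Since $w_j(a)$ falls by at most $1/q$ per step, (S1) gives $w_j(a)\ge-CM^{7/8}$ at all times.

*Step 4: conclusion.* Every term of $g(z)$ is now at least $-CM^{7/8}$, and $g(z)\le0$. So every term is at most $CM^{7/8}$. Only these deviations increase at the next step, each by less than one. Hence $M\le CM^{7/8}$, and $M\le C^8$. ∎

### S2 Proof of Theorem 2

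The proof follows the differential equation method (Wormald, 1995). The one-way counts change $q$ times faster than the two-way counts, and our estimates deteriorate once in every $q$ steps. We show that this costs only a logarithmic factor, which can be absorbed as in Osgood's uniqueness criterion for differential equations.

We first introduce some notation.

- A *vertex* is a level of a column, an *edge* is a pair of vertices in different columns, and a cell is a *triangle*. The score of a triangle is the sum of its vertex counts plus twice the sum of its edge counts.
- Each column splits by sign into two *classes* of $q/2$ vertices. The *type* $s\in\{\pm1\}^3$ of a triangle lists the signs of its vertices. A type is *pure* if its signs agree and *mixed* otherwise. Put $f_s=\kappa$ for pure types and $f_s=1$ for mixed types.
- In a given phase of (3), the *base* of an edge is $\lfloor U\rfloor$ if the edge is concordant and $\lfloor V\rfloor$ if it is discordant. An edge is *open* if its count is at most its base, and *late* if its count is less than its base.
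- For subsets $A,B$ of classes in different columns, $G(A,B)$ is the number of open edges between them. We put $W=u$ if the classes have the same sign, and $W=v$ otherwise. At the right endpoint of a phase, we keep its bases and define $u,v$ by continuity from the left.

We condition on data in which every cell has $1+o(1)$ times its expected number of points. By Theorem 1, each cell is used $O(1)$ times. Thus each step draws a triangle of smallest score with weights $(1+o(1))f_s$. This is the only property of the data that we use.

**Definition S1.** Property $\mathcal Q(\tau,\varepsilon)$ holds if, with probability tending to one, at time $\lfloor\tau q^2\rfloor$ there are $o(q^2)$ late edges and
$$\big|G(A,B)-W|A||B|\big|\le\varepsilon q\min(|A|,|B|)+o(q^2)\quad\text{for all }A,B.\tag{S5}$$

All $o(\cdot)$ terms are uniform in the sets involved and refer to $q\to\infty$ with $\varepsilon$ fixed. If $\mathcal Q(\tau,\varepsilon)$ holds for every $\varepsilon>0$, then $\mathcal Q(\tau,0)$ holds. By Theorem 1, each vertex is used $hq+O(1)$ times in $hq^2$ steps. Within the closure of a phase, it follows that
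$$\mathcal Q(\tau,\varepsilon)\ \Longrightarrow\ \mathcal Q(\tau+h,\varepsilon+2h).\tag{S6}$$
Lemma S3 improves this estimate. Its proof needs an inequality for three signs.

**Lemma S2.** *Let $b\in[-1,1]^3$ with $b\ne\pm(1,1,1)$. Draw $s$ from the mixed types with weights $\prod_j(1+b_js_j)$. If $e\in[-1,1]^3$ satisfies $e_jb_j=|b_j|$ for all $j$, then $\mathrm E[e\cdot s]\ge\|b\|_1/3$.*

*Proof.* The average weight is $Z=1-(b_1b_2+b_1b_3+b_2b_3)/3\in(0,2]$. We have
$$Z\,\mathrm Es_1=b_1-(b_2+b_3+b_1b_2b_3)/3,$$
and similarly for the other coordinates. By linearity and symmetry, it suffices to treat $e=(1,1,1)$ and $e=(1,1,-1)$. Put $a_j=|b_j|$.

In the first case, $Z\,\mathrm E[e\cdot s]=\|b\|_1/3-a_1a_2a_3$. This is at least $Z\|b\|_1/3$, because $(a_1+a_2+a_3)(a_1a_2+a_1a_3+a_2a_3)\ge9a_1a_2a_3$. In the second case,
$$Z\,\mathrm E[e\cdot s]=a_1+a_2+(5a_3+a_1a_2a_3)/3\ge\|b\|_1 .\qquad∎$$

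**Lemma S3.** *For each $\eta>0$ there are $C,\varepsilon_*>0$, depending only on $\eta$ and $\kappa$, such that, if $u(\tau),v(\tau)\ge\eta$ and $0<\varepsilon<\varepsilon_*$, then*
$$\mathcal Q(\tau,\varepsilon)\ \Longrightarrow\ \mathcal Q\big(\tau+\varepsilon,\ \varepsilon+C\varepsilon^2\log(1/\varepsilon)\big).$$

*Proof.* Condition on a state at time $\lfloor\tau q^2\rfloor$ that satisfies Definition S1. Let $J$ be the time interval from then until $\lfloor(\tau+\varepsilon)q^2\rfloor$. Freeze $u,v,W,\rho$ at their values at $\tau$. The positive constants $c,K,K_0,K_1,\dots$ and those in $O(\cdot)$ depend only on $\eta$ and $\kappa$. We take $\varepsilon_*$ small in terms of them.

During $J$, each vertex is used $\varepsilon q+O(1)$ times and each edge $O(1)$ times. Hence (S5) holds throughout $J$ with $2\varepsilon$ in place of $\varepsilon$, and only $o(q^2)$ steps use a late edge.

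Let $A,B,D$ be subsets of the three classes of a type $s$, in any order. Let $T(A,B,D)$ count the triangles on these sets whose three edges are open. Put $W_s=u^3$ for pure types and $W_s=uv^2$ for mixed types. As in the usual counting lemma (Lovász, 2012), replace the edge indicators by their densities one at a time, applying (S5) with the opposite vertex fixed. This gives
$$T(A,B,D)=W_s|A||B||D|+O\big(\varepsilon q|A|(|B|+|D|)\big)+o(q^3).\tag{S7}$$

*Round $m$* consists of the steps taken at times $mq\le t<(m+1)q$. We write $x=m+1-t/q$ for the fraction of the round that remains. "Almost all rounds" means all but $o(q)$ rounds in $J$. If a property holds in almost all rounds, then almost all rounds have it together with any fixed number of their predecessors. Almost all rounds contain only $o(q)$ steps that use a late edge.

We also need concentration. Let $\zeta_t$ be uniformly bounded and determined by the first $t+1$ steps. Let $\bar\zeta_t$ be its conditional mean given the first $t$ steps and some specified information about the next step. By the Azuma–Hoeffding inequality, given the earlier rounds, the partial sums of $\zeta_t-\bar\zeta_t$ within a round exceed $q^{3/4}$ in absolute value with probability at most $2e^{-c\sqrt q}$. The probability that this happens in more than $q^{3/4}$ rounds is at most $2^q(2e^{-c\sqrt q})^{q^{3/4}}$. A union bound over $O(4^q)$ sequences lets us assume the following for every sequence used below.

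> **(C)** In almost all rounds, the sums of $\zeta_t$ and $\bar\zeta_t$ over every subinterval differ by $o(q)$.

The exceptional rounds may depend on the sequence.

*Step 1: regular steps.* The *front* $\phi$ of a class is the least integer such that at least $K\varepsilon q$ of its vertices have count at most $\phi$. The vertices with count at most $\phi$ form its *pool* $S$, and we put $\xi=2|S|/q$. A vertex is *late* if its count is below the front.

By (S7), any three pools in different columns satisfy
$$T(S_1,S_2,S_3)=W_s|S_1||S_2||S_3|\{1+O(\varepsilon/\xi_{\min})\},\tag{S8}$$
where $\xi_{\min}\ge2K\varepsilon$ is the minimum over the six classes. The implied constant does not depend on $K$. Fix $K$ so that the relative error is at most $10^{-3}$.

The *nominal score* of a type is the sum of its three fronts plus twice the sum of its three bases. A type is *admissible* if its nominal score is smallest. A triangle is *standard* if its type is admissible, its vertices lie in the pools, and its edges are open. By (S8), standard triangles exist. Their scores are at most the smallest nominal score.

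Call a step *regular* if it uses no late vertex and no late edge. The triangle chosen at such a step has at least the smallest nominal score, so it has exactly that score. It is therefore standard, with its vertex counts equal to the fronts and its edge counts equal to the bases. Every standard triangle then has the same score, and so contains no late vertex or edge. Thus, *given the past and given that the step is regular, the triangle is drawn from all standard triangles with weights $(1+o(1))f_s$.*

Fronts are nondecreasing and take $O(1)$ values in a round. While a front is constant, its class has fewer than $K\varepsilon q$ late vertices and acquires no new ones. Each vertex is used $O(1)$ times per round. Hence almost all rounds contain $O(\varepsilon q)$ irregular steps.

A vertex with count at least $\phi+2$ was last used at an irregular step. By Theorem 1, that step occurred within the preceding $O(q)$ steps. In almost all rounds, therefore, all but $O(\varepsilon q)$ vertices of each class have count $\phi$ or $\phi+1$. All counts in a class differ by $O(1)$, so its mean count $y$ satisfies
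$$|y-(\phi+1-\xi)|\le K_0\varepsilon\tag{S9}$$
throughout these rounds, for some $K_0\ge1$.

*Step 2: the six classes advance together.* Let $\Delta_j=y_{j,+}-y_{j,-}$ be the difference between the mean counts of the two classes in column $j$. Then $y_{j,\pm}=m+1-x\pm\Delta_j/2$ and $\Delta=O(1)$. A step of type $s$ adds $2s/q$ to $\Delta$.

Consider the window $K_1\varepsilon\le x\le1-K_1\varepsilon$, with $K_1$ large in terms of $K_0$. By (S9), each column is in one of two cases there.

1. Its fronts agree. Then both equal $m$, and $|\xi_{j,\pm}-(x\mp\Delta_j/2)|\le K_0\varepsilon$.
2. Its fronts differ. Then $\Delta_j$ has the sign of $\phi_{j,+}-\phi_{j,-}$, and $|\Delta_j|\ge\min(x,1-x)$.

For the second case, suppose that $\phi_{j,+}>\phi_{j,-}$. Then $y_{j,-}-K_0\varepsilon\le\phi_{j,+}\le y_{j,+}+K_0\varepsilon$. The midpoint $t/q$ of these bounds is at distance $\min(x,1-x)$ from the integers, which gives the assertion.

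We claim that in almost all rounds $\Delta=O(\varepsilon)$, except possibly during the last $O(\varepsilon q)$ steps.

*Free phase.* All bases are equal, so a regular step uses in column $j$ a vertex whose count is $\phi_j=\min(\phi_{j,+},\phi_{j,-})$. The argument for (S9) shows that all but $O(\varepsilon q)$ vertices of the column have count $\phi_j$ or $\phi_j+1$. At time $mq$ the mean count is the integer $m$, so all but $O(\varepsilon q)$ of them have count $m$. Hence $\Delta=O(\varepsilon)$ from the start of the round to the start of the window.

In the window, $\phi_j=m$. By (S9), a front above $m$ forces $|\Delta_j|\ge x$. So while $\|\Delta\|_2<x$, all fronts equal $m$ and all types are admissible. By (S8), the type of a regular step then has weights
$$f_sW_s\prod_j\Big(1-\frac{s_j\Delta_j}{2x}\Big)\{1+O(\varepsilon/x)\}.$$
Under the weights $f_sW_s$, the vector $s$ has mean zero and covariance matrix $R=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. The eigenvalues $1-\rho$ and $1+2\rho$ are at least $c$. Therefore
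$$\mathrm Es=-\frac{R\Delta}{2x}+O\Big(\frac{\|\Delta\|_2^2}{x^2}+\frac\varepsilon x\Big).$$
It follows that $\Delta\cdot\mathrm Es\le0$ whenever $K_2\varepsilon\le\|\Delta\|_2\le c_1x$, for a large $K_2$ and a small $c_1$. Take $K_2$ also so large that $\|\Delta\|_2<K_2\varepsilon$ at the start of the window.

In this range, a step changes $q\|\Delta\|_2$ by $2\Delta\cdot s/\|\Delta\|_2+o(1)$. Apply (C) from the last time at which $\|\Delta\|_2<K_2\varepsilon$, allowing for the $O(\varepsilon q)$ irregular steps. This gives $\|\Delta\|_2\le K_3\varepsilon$ in the window, up to and including the first time that $\|\Delta\|_2>c_1x$. That time cannot occur while $x\ge K_3\varepsilon/c_1$, which proves the claim.

*Jammed phase.* The bases now contribute $4$ more to the nominal score of a pure type than to that of a mixed type. Let
$$H(d)=\int_0^{|d|}\min(1,r/\varepsilon)\,dr,\qquad Y=\sum_jH(\Delta_j),\qquad e_j=-H'(\Delta_j).$$
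Then $\|\Delta\|_1-3\varepsilon/2\le Y\le\|\Delta\|_1$, and a step changes $qY$ by $-2e\cdot s+o(1)$. In the window, define
$$b_j=\begin{cases}-\operatorname{sign}\Delta_j,&\text{if the fronts in column $j$ differ},\\[1mm] \dfrac{\xi_{j,+}-\xi_{j,-}}{\xi_{j,+}+\xi_{j,-}},&\text{if they agree and }|\Delta_j|\ge4K_0\varepsilon,\\[2mm] 0,&\text{otherwise.}\end{cases}$$
In the middle case, $b_j$ has the sign of $-\Delta_j$ and $|b_j|\ge|\Delta_j|/(6x)$. In all cases $e_jb_j=|b_j|$.

We show that, for a large enough $K_2$, every regular step in the window with $Y\ge K_2\varepsilon$ satisfies
$$\mathrm E[e\cdot s]\ge\|b\|_1/6\ge cY.\tag{S10}$$
The second inequality follows by considering the largest $|\Delta_j|$ and using $\Delta=O(1)$.

For the first, suppose that $b=\pm(1,1,1)$. Then the fronts differ in every column, and each admissible type agrees with $b$ in at least two coordinates. Hence $e\cdot s\ge1$, which suffices.

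Otherwise, the admissible types are the mixed types with $s_j=b_j$ in every column whose fronts differ. By (S8), their weights are proportional to those of Lemma S2, up to a relative error
$$\omega\le\min\{10^{-3},O(\varepsilon/\xi_{\min})\}+O(K_0\varepsilon/x).$$
Our choice of $K_1$ makes $\omega\le10^{-2}$. Thus $\mathrm E[e\cdot s]\ge\|b\|_1/3-7\omega$, which gives (S10) if $\|b\|_1>1/2$. If $\|b\|_1\le1/2$, the fronts agree in every column and $\xi_{\min}\ge x/4$. Then $\omega=O(\varepsilon/x)$, while $\|b\|_1\ge K_2\varepsilon/(18x)$. So (S10) again holds for large $K_2$.

By (S10) and (C), if $Y\ge K_2\varepsilon$ on a subinterval $[t,t')$ of the round, then
$$Y_{t'}\le Y_t-\frac cq\sum_{t\le r<t'}Y_r+O(\varepsilon).$$
The last term covers the irregular steps and those outside the window. By considering the last time at which $Y<K_2\varepsilon$, we obtain $Y_{t'}\le Y_t+O(\varepsilon)$ for all $t\le t'$ in the round. It follows that
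$$Y_{(m+1)q}\le Y_{mq}/(1+c)+O(\varepsilon).$$
Indeed, this is immediate if $Y$ falls below $K_2\varepsilon$ during the round. Otherwise, substitute $Y_r\ge Y_{(m+1)q}-O(\varepsilon)$ into the sum. Since $Y=O(1)$, iteration over the preceding $O(\log(1/\varepsilon))$ rounds proves the claim.

*Step 3: the bulk of a round.* By the claim and the two cases in Step 2, there is $K_4$ such that, in almost all rounds,
$$\text{all six fronts equal }m\quad\text{and}\quad\xi_{j,\pm}=x+O(\varepsilon)\tag{S11}$$
for $K_4\varepsilon\le x\le1-K_4\varepsilon$.

A regular step occurs within the first $O(\varepsilon q)$ steps of this range. At that step no late vertex lies in a standard triangle, and all mixed types are admissible. Apply (S7) to the late vertices of a class and two pools that complete a mixed type. It shows that there are only $o(q)$ late vertices. No new ones appear while the fronts stay constant, so the rest of the range contains $o(q)$ irregular steps.

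Enlarge $K_4$ accordingly, and call the resulting range the *bulk*. In almost all rounds, the bulk satisfies (S11) and contains $o(q)$ irregular steps.

In the bulk of either kind of phase, the weights $f_sW_s$ on admissible types give the signs $(s_1,s_2)$ probability $(1+\rho s_1s_2)/4$. Let $A$ and $B$ be subsets of classes in columns 1 and 2, with pools $S_1$ and $S_2$. By (S7) and (S11), a regular step in the bulk has
$$\mathrm P(z_1\in A,\,z_2\in B)=(1\pm\rho)\frac{|A\cap S_1||B\cap S_2|}{x^2q^2}+O\Big(\frac{\varepsilon|A\cap S_1|}{x^2q}\Big)+o(1).\tag{S12}$$
The plus sign applies when the classes have the same sign. The same formula holds for the other pairs of columns.

*Step 4: every set enters the bulk almost intact.* We show that, for every $A$ and in almost all rounds,
$$|A\setminus S_1|=O(\varepsilon|A|)+o(q)\quad\text{at the start of the bulk.}\tag{S13}$$

Let $\mathcal C$ be the class containing $A$. Call an edge between columns 2 and 3 *poor* if, at the start of $J$, fewer than $\eta^2q/4$ vertices of $\mathcal C$ have open edges to both of its ends. For any $D\subseteq\mathcal C$, all but $o(q)$ vertices in the other columns have at least $\eta|D|-2\varepsilon q$ open edges to $D$. To see this, apply (S5) to the exceptional vertices of each class. Use this first with $D=\mathcal C$, and then with the open neighborhood in $\mathcal C$ of each vertex in column 2. It follows that there are $o(q^2)$ poor edges. Hence almost all rounds contain $o(q)$ steps that use a poor edge.

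By (S11), at most $K_5\varepsilon q$ vertices of $\mathcal C$ have count above $m$ at the start of the bulk. Call a step *early* if $z_1\in\mathcal C$, at most $K_5\varepsilon q$ vertices of $\mathcal C$ have a larger count than $z_1$, and no late or poor edge is used. Each value of the count of $z_1$ accounts for at most $K_5\varepsilon q+1$ early steps. So a round contains $O(\varepsilon q)$ early steps.

Suppose that choosing $(a,z_2,z_3)$ would be an early step. At least $\eta^2q/4-O(\varepsilon q)\ge cq$ vertices $a'\in\mathcal C$ have count at most that of $a$ and have open edges to both $z_2$ and $z_3$. Replacing $a$ by $a'$ increases no term of the score. By minimality, every term is unchanged. Thus $(a',z_2,z_3)$ also has the smallest score, and choosing it would also be early.

Consequently, given the past, given $(z_2,z_3)$, and given that the step is early, $z_1\in A$ has probability $O(|A|/q)$. By (C), almost all rounds contain $O(\varepsilon|A|)+o(q)$ early steps with $z_1\in A$.

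Each vertex of $A\setminus S_1$ had its count raised from $m$ to $m+1$ within the preceding $O(q)$ steps. That step was early unless it used a late or poor edge. This proves (S13).

*Step 5: the number of edges closed.* Let $a_t=|A\cap S_1|$, and let $t_1$ be the start of the bulk. Sum (S12) over the two classes $B$ of column 2 and apply (C). In the bulk of almost all rounds,
$$a_t=a_{t_1}-\sum_{t_1\le r<t}\frac{a_r}{x_rq}\{1+O(\varepsilon/x_r)\}+o(q).$$
For fixed $\varepsilon$, the sum of the coefficients $1/(x_rq)$ is bounded. Solving this linear recursion, with Gronwall's inequality for the $o(q)$ term, and using (S13), we obtain
$$a_t=a_{t_1}\frac{x_t}{x_{t_1}}\exp\{O(\varepsilon/x_t)\}+o(q)=|A|\{x_t+O(\varepsilon)\}+o(q).$$
The same holds for $B$. Hence (S12) equals
$$(1\pm\rho)|A||B|/q^2+O\big(\varepsilon|A|/(xq)\big)+o(1).$$
Sum over the bulk and over the rounds, using (C) once more. The number of regular bulk steps in $J$ with $z_1\in A$ and $z_2\in B$ is
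$$\varepsilon(1\pm\rho)|A||B|+O\big(\varepsilon^2\log(1/\varepsilon)\,q|A|\big)+o(q^2).\tag{S14}$$
Each of these steps reduces $G(A,B)$ by one.

Now sum (S14) over the two classes $B$. The main terms add to $\varepsilon q|A|$, and the total number of steps in $J$ with $z_1\in A$ is $\varepsilon q|A|+O(q)$. So the number of all other steps with $z_1\in A$ is bounded by the error terms in (S14). Therefore (S14) also gives the total decrease of $G(A,B)$ during $J$.

By symmetry, $|A|$ in the error term can be replaced by $\min(|A|,|B|)$. By (3), $W(\tau+\varepsilon)=W(\tau)-\varepsilon(1\pm\rho)+O(\varepsilon^2)$. The number of late edges does not increase within a phase. This proves the lemma. ∎

*Proof of Theorem 2.* Property $\mathcal Q(0,0)$ holds because all counts are zero. Suppose that $\mathcal Q(\tau_0,0)$ holds at the start of a phase, and let $\tau$ lie in that phase. Then $\tau-\tau_0\le1$, and $u,v\ge\eta$ on $[\tau_0,\tau]$ for some $\eta>0$.

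For a small $\varepsilon_0>0$, define
$$\tau_{k+1}=\tau_k+\varepsilon_k,\qquad\varepsilon_{k+1}=\varepsilon_k+C\varepsilon_k^2\ell_k,\qquad\ell_k=\log(1/\varepsilon_k).$$
While $\varepsilon_k$ is small, $\ell_{k+1}\ge\ell_k(1-C\varepsilon_k)\ge\ell_ke^{-2C\varepsilon_k}$. By induction, $\varepsilon_k\le\varepsilon_0^{\exp(-2C)}<\varepsilon_*$ as long as $\tau_k\le\tau$. Finitely many applications of Lemma S3, followed by (S6), give $\mathcal Q(\tau,3\varepsilon_0^{\exp(-2C)})$. Since $\varepsilon_0$ is arbitrary, $\mathcal Q(\tau,0)$ holds. By (S6), it also holds at the right endpoint of the phase.

At any of these times, consider the edges between two columns, and truncate each count at its base plus one. By $\mathcal Q(\tau,0)$, the truncated counts sum to $(U+V)q^2/2+o(q^2)=\tau q^2+o(q^2)$. The true counts sum to $\lfloor\tau q^2\rfloor$, so truncation removes only $o(q^2)$ in total. Thus all but $o(q^2)$ edges have count equal to their base or their base plus one.

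If $u=0$ at the end of the phase, all but $o(q^2)$ concordant edges therefore have count equal to their new base. The same holds for discordant edges if $v=0$. Hence $\mathcal Q(\cdot,0)$ holds at the start of the next phase. Only finitely many phases precede $\lambda$, so $\mathcal Q(\lambda,0)$ holds.

Since $n=\lambda q^2+o(q^2)$, we conclude that at time $n$, uniformly in $A$ and $B$,
$$\sum_{a\in A,\,b\in B}c_{jk}(a,b)=o_P(q^2)+\begin{cases}U(\lambda)|A||B|,&\text{for classes of the same sign},\\V(\lambda)|A||B|,&\text{otherwise.}\end{cases}$$
We have $U(\lambda)/\lambda=1+\beta$ and $V(\lambda)/\lambda=1-\beta$. This gives the limit of $F_n$ at the grid points, and monotonicity extends it to all points.

For integer $\lambda$, the Appendix gives $\beta=\gamma_\lambda/(3\lambda)$. Up to $o_P(q^2)$ edges, a fraction $\gamma_\lambda/3$ of the concordant edges have count $\lambda+1$, the same fraction of the discordant edges have count $\lambda-1$, and the rest have count $\lambda$. All deviations are bounded by Theorem 1. There are $3q^2$ edges, so (1) gives $(L-L_0)/q^2\to\gamma_\lambda$. The remaining assertions are proved in the Appendix. ∎

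### S3 Proof of Theorem 3

*Proof.* Condition on data in which every cell has more than $n/q^2+M_p$ points. The selected cells then form a greedy sequence with ties broken uniformly. Its law is invariant under separate permutations of the levels in each column.

At time $n$, write
$$w_{jk}(a,b)=\tilde w(a,b)+w_j(a)/q+w_k(b)/q .$$
The matrix $\tilde w$ has zero row and column sums, and $\|\tilde w\|_2\le2M_pq$. The last two terms sum to at most $2M_pq$ in absolute value over any rectangle.

By invariance, we may fix $\tilde w$ and permute its rows and columns independently and uniformly. Let $D(a,b)$ be the sum over the first $a$ rows and first $b$ columns, and let $h=\lfloor q/2\rfloor$. The variance formula for sampling without replacement, used twice, gives
$$\mathrm E\,D(h,h)^2=\Big\{\frac{h(q-h)}{q(q-1)}\Big\}^2\|\tilde w\|_2^2\le4M_p^2q^2 .$$
Given the column permutation, $D(a,b)/(q-a)$ is a martingale in $a$. Hence $\max_{b\le h}|D(a,b)|/(q-a)$ is a submartingale. Given the row permutation, $D(h,b)/(q-b)$ is a martingale in $b$. Two applications of Doob's inequality, as in Cairoli (1970), give
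$$\mathrm E\max_{a,b\le h}D(a,b)^2\le16\,\mathrm E\max_{b\le h}D(h,b)^2\le256\,\mathrm E\,D(h,h)^2 .$$
Because the row and column sums vanish, reversing the order of the rows or columns covers $a>h$ or $b>h$. Thus $\max_{a,b}|D(a,b)|=O_P(q)$, and
$$\sup_{x_1,x_2}|F_n(x_1,x_2)-x_1x_2|\le2/q+O_P(q/n)=O_P(1/q).$$

For the last assertion, the selected cells follow the process of Section S2 with all weights equal to one. The proof of Theorem 2 with $\kappa=1$ therefore gives $L-L_0=o_P(q^2)$. ∎
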